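# Almost Global Convergence of Sampling Strategies for Data-Driven Inference of Conic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone of minimal radius that contains an unknown linear time-invariant system can be sought by a saddle point flow whose vector field is evaluated from experiments. Koch, Montenbruck and Allgöwer proved that this flow converges locally if a certain largest eigenvalue is simple, or double and nondegenerate. We give a global analysis for noise-free experiments. For square discrete time systems on a finite horizon, we first remove the multiplicity assumption from the local result and obtain sharp worst-case rates. Our main result concerns the flow with two input signals in place of one. If the gain of the center update exceeds four times the squared minimal radius, this flow converges to the minimal cone for every such system and almost every initial input. An iterative scheme has the same property for a sharp range of step sizes. With a single input both statements fail, already for a finite impulse response filter. A single input does suffice for small gains under an eigenvalue gap condition. For single input single output continuous time systems on the infinite horizon, it suffices for every gain and every nonzero causal initial input.

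## I. Introduction

Many feedback theorems need very little information about the plant. A bound on its gain, a passivity index or a cone containing its input-output behavior is enough to certify a closed loop [2]. When a model is hard to obtain but experiments can be repeated, it is therefore attractive to infer such a property directly from data.

Wahlberg et al. [3] observed that an experiment with time-reversed signals evaluates the adjoint system, which makes the power method available for the $\mathcal L^2$-gain. Koch, Montenbruck and Allgöwer [1], building on [4], developed this idea into a framework that also covers passivity and conic relations. Under a simplicity assumption, their flows for the gain and for the shortage of passivity converge almost globally. The cone of minimal radius leads to a min-max problem, and here the guarantee is local: by [1, Thm. 4], the optimizer is locally exponentially stable if the largest eigenvalue at the optimal center is simple, or double with a nondegeneracy condition. Since the system is unknown, one cannot tell beforehand whether an initial input is close enough. The multiplicity assumption also excludes systems as simple as a delay.

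To our knowledge, no global guarantee for this flow has been given since. The later method in [5] finds the minimal cone by semidefinite programming, from a persistently exciting trajectory and a bound on the system order. Related eigenvalue optimization problems and methods for them are studied in [6]–[8], but these works do not treat the flow. Our subject is the convergence of the iterative strategy, and we make no claim that it needs fewer experiments than identification.

Let $r$ be the minimal radius and let $\eta$ be the gain of the center update, with $\eta=1$ in [1]. For noise-free experiments we prove the following.

1. For every square system on a finite horizon and every $\eta>0$, the set of optimizers is asymptotically stable, with sharp worst-case rates (Thm. 1). This contains [1, Thm. 4].
2. With two input signals and $\eta>4r^2$, the flow converges to an optimizer for every such system and almost every initial input (Thm. 2). So does an iteration with any step size below $1/(2r^2)$ (Thm. 4).
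3. With one input signal, for every $\eta$ there is a system whose flow has a stable equilibrium that reports an invalid cone (Prop. 2).
4. One input signal suffices for small $\eta$ if the largest eigenvalue stays simple on a specified interval containing the initial center (Thm. 3). For single input single output (SISO) continuous time systems on the infinite horizon, it suffices for every $\eta$ and every nonzero causal initial input (Thm. 5).

Several tools come from other fields. Our Lyapunov function is Seung's combination of kinetic energy and payoff [9], adapted to the sphere. That descent-ascent dynamics can have unwanted stable equilibria, and that time scales affect them, is known from [10], [11]. The second input is a low-rank lifting in the sense of Burer and Monteiro [12], and the escape direction it provides is of the kind used in [13]. Complex vectors are used for convex problems over numerical ranges in [8]. We also use Stampfli's characterization of the optimal center [14] and the standard arguments for convergence to a single point [15] and for avoiding unstable points [16].

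### A. Outline

Sec. II treats discrete time systems, first by continuous time optimization and then by an iterative scheme. Sec. III extends the analysis to continuous time systems and to systems with several channels. Sec. IV contains the counterexamples and shows that the rates and the step size bound are sharp. Sec. V concludes.

## II. System Analysis for Discrete Time LTI Systems

A causal SISO linear time-invariant (LTI) system, started at rest and observed over $n$ steps, is a map $y=Gu$ with a lower triangular Toeplitz matrix $G$. If $P$ denotes time reversal, then $G^\top=PGP$. Only Prop. 1 uses this structure. All other results of this section hold for any real square matrix $G$.

### A. Conic Relations

The system is confined to the cone with center $c\in\mathbb R$ and radius $\bar r$ if $\|Gu-cu\|\le\bar r\|u\|$ for all $u$. We write $G-c$ for $G-cI$ and set
$$H=\tfrac12(G+G^\top),\qquad A(c)=(G-c)^\top(G-c),\qquad \lambda_1(c)=\|G-c\|^2 .$$
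Thus $\lambda_1(c)$ is the largest eigenvalue of $A(c)$, and $r^2=\min_c\lambda_1(c)$. The function $\lambda_1(c)-c^2$ is a supremum of affine functions and hence convex, so the minimizer $c^\star$ is unique. We exclude the trivial case $G=c^\star I$, so $r>0$.

We allow $p\ge1$ input signals, stored as the columns of $u\in\mathbb R^{n\times p}$. Matrices act columnwise, $\langle u,v\rangle=\operatorname{tr}(u^\top v)$, and $\mathbb S$ is the unit sphere of this space. For $(c,u)\in\mathbb R\times\mathbb S$ let
$$h=\langle u,Gu\rangle,\qquad \rho=\|Gu-cu\|^2,\qquad e=h-c,\qquad w=(A(c)-\rho)u .$$
The gradient of $\rho$ on $\mathbb R\times\mathbb S$ is $(-2e,2w)$. We study the saddle point dynamics
$$\dot c=\eta e,\qquad \dot u=w, \tag{1}$$
where the dot denotes $\mathrm d/\mathrm d\tau$ and $\eta>0$. For $p=\eta=1$, this is the flow of [1] up to a factor two in time. The case $p=2$ is the same flow with a complex input. Changing $\eta$ is equivalent to rescaling the measured outputs, the center and time.

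**Proposition 1.** *For a SISO system, $h$, $\rho$ and $w$ can be computed from $2p$ experiments, also when $c$ is chosen to be $h$.*

*Proof.* One experiment per column gives $Gu$, and hence $h$, the residual $z=Gu-cu$ and $\rho=\|z\|^2$. A second experiment per column gives $A(c)u=PGPz-cz$. ∎

Since $|h-c^\star|\le r$, solutions of (1) exist for all times and satisfy
$$|c(\tau)-c^\star|\le r+|c(0)-c^\star|\exp(-\eta\tau),\qquad\tau\ge0. \tag{2}$$
The variational equation of (1), for a tangent vector $(\psi,\xi)$ with $\langle\xi,u\rangle=0$, reads
$$\dot\psi=\eta\big(2\langle Hu,\xi\rangle-\psi\big),\qquad \dot\xi=(A(c)-\rho)\xi-2\psi(H-h)u-2\langle w,\xi\rangle u. \tag{3}$$

For the analysis only, we introduce $N=r^2-A(c^\star)$ and $D=H-c^\star$, which satisfy $0\preceq N\preceq r^2I$ and $\|D\|\le r$. We put
$$\delta=c-c^\star,\qquad \nu=\langle u,Nu\rangle,\qquad d=\langle u,Du\rangle=\delta+e,\qquad \Phi(u)=\nu+d^2 .$$
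From $A(c)=r^2-N-2\delta D+\delta^2$ we obtain
$$\rho=r^2-\nu-2\delta d+\delta^2=r^2-\Phi+e^2, \tag{4}$$
$$w=-(N-\nu)u-2\delta(D-d)u. \tag{5}$$
Here $\|(N-\nu)u\|\le\|Nu\|\le r\sqrt\nu$ and $\|(D-d)u\|\le\|Du\|\le r$. The set of optimizers is
$$\mathcal S=\{(c^\star,u): u\in\mathbb S,\ \Phi(u)=0\}.$$

**Lemma 1** (cf. [14]). *The set $\mathcal S$ is nonempty and consists of the equilibria of (1) with $\rho=r^2$. All other equilibria have $\rho<r^2$.*

*Proof.* Let $u_j\in\mathbb S$ maximize $\rho(c^\star+1/j,\cdot)$. By (4), $0\le-\nu_j-2d_j/j+1/j^2$, so $\nu_j\to0$ and $d_j\le 1/(2j)$. An accumulation point is a unit vector in $\ker N$ with $d\le0$. Using $c^\star-1/j$ gives one with $d\ge0$. If $\ker N$ is a line, then $d=0$ on it. Otherwise its unit sphere is connected, so $d$ vanishes somewhere on it. Hence $\mathcal S\neq\emptyset$.

Points of $\mathcal S$ are equilibria by (5). At any equilibrium $e=0$, so $\rho=r^2-\Phi$ and $\delta=d$. The remaining claims follow. ∎

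An equilibrium outside $\mathcal S$ therefore reports a cone that does not contain the system.

Let $\Pi$ be the orthogonal projector onto $\ker N$, and let $D_1=\Pi D\Pi$. We call $(c^\star,u^\star)\in\mathcal S$ *regular* if $D_1=0$ or $D_1u^\star\ne0$.

Under the hypotheses of [1, Thm. 4], all points of $\mathcal S$ are regular, for every $p$. Indeed, if $\lambda_1(c^\star)$ is simple, then $D_1=0$ by Lemma 1. If it is double, [1] assumes an orthonormal eigenbasis with $v_1^\top Dv_1=0$ and $v_1^\top Dv_2\neq0$, and then $D_1$ is invertible on $\ker N$. In both cases $\mathcal S$ is finite for $p=1$. In contrast, a unit delay has $c^\star=0$ and multiplicity $n-1$.

### B. Conic Relations - Continuous Time Solution

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line, and $\sigma=\|w\|+|e|$. For $0<\mu<\eta$ we define
$$V_\mu=\|w\|^2+(\eta-\mu)e^2+\mu\Phi=\|w\|^2+\eta e^2+\mu(r^2-\rho),$$
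and we write $V=V_{\eta/2}$. This function vanishes exactly on $\mathcal S$. By (4) and $\delta=d-e$,
$$\Phi\le 2V/\eta,\qquad |\rho-r^2|\le2V/\eta,\qquad\delta^2\le4V/\eta. \tag{6}$$

**Lemma 2.** *Let $\Delta=\lambda_1(c)-\rho$. Along the solutions of (1),*
$$\dot V_\mu\le-2(\mu-\Delta)\|w\|^2-2\eta(\eta-\mu)e^2. \tag{7}$$
*There is a $V_0>0$, depending only on $r$ and $\eta$, such that $\{V\le V_0\}$ is forward invariant and $\dot V\le-\kappa\sigma^2$ on this set.*

*Proof.* We use $\langle w,u\rangle=0$ and $A'(c)=-2(H-c)$ to find
$$\dot\rho=2\|w\|^2-2\eta e^2, \tag{8}$$
$$\tfrac{\mathrm d}{\mathrm d\tau}\|w\|^2=2\langle w,(A(c)-\rho)w\rangle-4\eta e\langle Hu,w\rangle,$$
$$\tfrac{\mathrm d}{\mathrm d\tau}\,\eta e^2=4\eta e\langle Hu,w\rangle-2\eta^2e^2 .$$
The mixed terms cancel in $\dot V_\mu$, and (7) follows from $A(c)-\rho\preceq\Delta I$.

With $s=2\sqrt{V/\eta}$, (4) and (6) give
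$$\Delta\le(r+|\delta|)^2-r^2+\Phi\le2rs+\tfrac32s^2 .$$
Choose $V_0$ so that the right-hand side equals $\eta/4$ at $V=V_0$. Then $\dot V\le-\frac\eta2\|w\|^2-\eta^2e^2$ on $\{V\le V_0\}$. On a slightly larger sublevel set we still have $\dot V\le0$, which gives invariance. ∎

The next inequality takes the place of the linearization used in [1].

**Lemma 3.** *The inequality*
$$V^{1-\theta}\le C\sigma \tag{9}$$
*holds with $\theta=1/4$ in a neighborhood of $\mathcal S$, and with $\theta=1/2$ in a neighborhood of each regular point.*

*Proof.* Let $z=-w(h(u),u)$. By (5),
$$z=Nu+2dDu-(\nu+2d^2)u,\qquad \|z\|\le\|w\|+2r|e|\le C\sigma .$$
Write $u=x+y$ with $x=\Pi u$, and let $d_1=\langle x,D_1x\rangle$. Since $N$ is positive definite on $(\ker N)^\perp$, both $\|y\|$ and $|d|$ are $O(\Phi^{1/2})$. Expanding $d$ gives
$$2\langle Du,y\rangle=d-d_1+\langle y,Dy\rangle .$$
Hence $d_1=O(\Phi^{1/2})$ as well, and
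$$\langle z,y\rangle=\Phi-dd_1+O(\Phi^{3/2}),\qquad \Pi z=2dD_1x+O(\Phi). \tag{10}$$

We claim that
$$|d_1|\le C\Phi^\theta\|D_1x\|. \tag{11}$$
Always $|d_1|\le\|D_1^+\|\,\|D_1x\|^2$, where $D_1^+$ is the pseudoinverse. Multiplying this by $|d_1|\le C\Phi^{1/2}$ gives (11) with $\theta=1/4$. Near a regular point, either $d_1=0$ or $\|D_1x\|$ is bounded away from zero, so (11) holds with $\theta=1/2$.

By (11) and the second identity in (10), $|dd_1|\le C\Phi^\theta(\|z\|+\Phi)$. The first identity now yields
$$\Phi\le C\Phi^{1/2}\|z\|+C\Phi^\theta(\|z\|+\Phi)+C\Phi^{3/2}.$$
For small $\Phi$, the terms without $z$ can be absorbed on the left, so $\Phi^{1-\theta}\le C\sigma$. The other terms of $V$ are $O(\sigma^2)$ and $1/(1-\theta)\le2$, which proves (9). ∎

**Theorem 1.** *Let $p\ge1$ and $\eta>0$. The set $\mathcal S$ is asymptotically stable under (1), and each of its points is stable. Every solution starting sufficiently close to $\mathcal S$ converges to a point $(c^\star,u^\star)\in\mathcal S$, with*
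$$|\rho-r^2|=O(\tau^{-2}),\qquad|c-c^\star|=O(\tau^{-1}),\qquad\|u-u^\star\|=O(\tau^{-1/2}). \tag{12}$$
*If the limit is regular, the convergence is exponential. A regular point that is isolated in $\mathcal S$ is locally exponentially stable.*

*Proof.* The sublevel sets of $V$ are compact and form a neighborhood basis of $\mathcal S$. On a small one, Lemmas 2 and 3 give, with $\theta=1/4$ and as long as $V>0$,
$$\dot V\le-\kappa V^{2-2\theta},\qquad-\tfrac{\mathrm d}{\mathrm d\tau}V^\theta\ge\kappa\sigma\ge\kappa'\|(\dot c,\dot u)\|. \tag{13}$$
The first inequality gives $V=O(\tau^{-2})$. By the second, the length of the trajectory after time $\tau$ is at most $CV(\tau)^\theta$. This proves stability of each point and convergence, and with (6) it proves (12).

Near a regular point, (13) holds with $\theta=1/2$. Then $V$ decays exponentially, and the distance to the limit is at most $CV^{1/2}$. Finally, $V$ is bounded by a multiple of the squared distance to $\mathcal S$, which gives the last claim. ∎

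For the global result we need a version of the argument in [16] that does not require an invertible map.

**Lemma 4.** *Let $T$ be a $C^1$ map of a finite-dimensional manifold into itself, under which preimages of null sets are null. Consider the points whose orbits converge to a fixed point at which the Jacobian of $T$ has an eigenvalue of modulus greater than one. These points form a null set.*

*Proof.* Work in a chart around such a fixed point, with Jacobian $L$. Split the space into the invariant subspaces $E_+$ and $E_-$ belonging to the eigenvalues of modulus $>1$ and $\le1$. Choose norms such that $L$ expands by at least $a$ on $E_+$ and by at most $b$ on $E_-$, where $1<b<a$. Use the maximum of the two norms on the sum. On a small closed ball, $T-L$ has a Lipschitz constant $\epsilon<(a-b)/2$.

Suppose two orbits stay in the ball and their difference satisfies $|x_+|\ge|x_-|$. Then this inequality persists, and $|x_+|$ grows by a factor of at least $a-\epsilon>1$ per step. So the orbits coincide. The closed set of points whose orbits stay in the ball thus meets each translate of $E_+$ at most once, and it is null by Fubini's theorem.

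The interiors of countably many such balls cover all fixed points in question. Each orbit under consideration eventually stays in one of them, and taking preimages finishes the proof. ∎

We can now state the main result. It makes no assumption on the eigenvalues of $A(c)$.

**Theorem 2.** *Let $p\ge2$ and $\eta>4r^2$. Every solution of (1) converges to an equilibrium. For every $c(0)\in\mathbb R$ and all $u(0)$ outside a closed null subset of $\mathbb S$, the limit lies in $\mathcal S$. In that case $c\to c^\star$ and $\rho\to r^2$ with the rates (12), and exponentially if the limit is regular.*

*Proof.* We first show convergence. Choose $\mu\in(4r^2,\eta)$. By (2),
$$\limsup_{\tau\to\infty}\Delta\le\limsup_{\tau\to\infty}(r+|\delta|)^2\le4r^2 .$$
Hence (7) gives $\dot V_\mu\le-\kappa\sigma^2$ for large $\tau$. The solution is bounded. Let $x_\infty$ be an accumulation point, so that $V_\mu$ eventually decreases to $V_\infty=V_\mu(x_\infty)$.

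The function $V_\mu$ is real analytic. The Łojasiewicz inequality (see [15]) therefore provides $\theta\in(0,1/2]$ such that
$$|V_\mu-V_\infty|^{1-\theta}\le C\|\nabla V_\mu\|$$
near $x_\infty$. The second expression for $V_\mu$ and $\nabla\rho=(-2e,2w)$ show that $\|\nabla V_\mu\|\le C\sigma$ there. If $V_\mu$ reaches $V_\infty$ at a large finite time, the solution is stationary. Otherwise,
$$-\tfrac{\mathrm d}{\mathrm d\tau}(V_\mu-V_\infty)^\theta\ge\kappa\|(\dot c,\dot u)\|$$
while the solution is near $x_\infty$. Starting from a late time at which it is very close to $x_\infty$, the solution cannot leave this neighborhood and has finite length. It thus converges to $x_\infty$, which must be an equilibrium.

Next, let $(c,u)\notin\mathcal S$ be an equilibrium. Then $A(c)u=\rho u$ and, by Lemma 1, $\rho<r^2\le\lambda_1(c)$. A unit eigenvector $v\in\mathbb R^n$ for $\lambda_1(c)$ therefore satisfies $v^\top u=0$. The row vector $v^\top Hu$ has $p\ge2$ entries, so there is a unit vector $q\in\mathbb R^p$ with $v^\top Hu\,q=0$. For $\xi=vq^\top$ we obtain
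$$\langle\xi,u\rangle=0,\qquad\langle Hu,\xi\rangle=0,\qquad(A(c)-\rho)\xi=(\lambda_1(c)-\rho)\xi. \tag{14}$$
By (3), $(0,\xi)$ is an eigenvector of the linearization with the positive eigenvalue $\lambda_1(c)-\rho$.

The time-one map of (1) is a diffeomorphism. By Lemma 4, the set $\mathcal N\subset\mathbb R\times\mathbb S$ of initial conditions with limit outside $\mathcal S$ is null. It is invariant, and it is closed by Thm. 1.

It remains to fix the initial center $c_0$. Let $\mathcal N_0=\{u:(c_0,u)\in\mathcal N\}$. Where $h(u)\ne c_0$, the flow is transversal to $\{c_0\}\times\mathbb S$. The map sending $(\tau,u)$ to the solution from $(c_0,u)$ at time $\tau$ is hence a local diffeomorphism there. By invariance, the preimage of $\mathcal N$ under this map is $\mathbb R\times\mathcal N_0$. So $\mathcal N_0\cap\{h\neq c_0\}$ is null.

The set $\{h=c_0\}$ is null as well, unless $H=c_0I$. In that case $c\equiv c_0=c^\star$, $D=0$, and $u(\tau)$ is the normalization of $\exp(-\tau N)u(0)$. The solution then converges to $\mathcal S$ whenever $\Pi u(0)\ne0$.

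The rates follow from Thm. 1. ∎

Since $r\le\|G\|$, any upper bound on the $\mathcal L^2$-gain gives an admissible $\eta$. The second input is used only to find $q$ in (14). It permits a perturbation towards the largest eigenvalue to which the center does not react.

With one input, the center can react and stabilize a wrong equilibrium, as Sec. IV shows. Under a gap condition, a slow center update prevents this.

**Theorem 3.** *Let $p=1$, and suppose that $\lambda_1(c)$ is a simple eigenvalue of $A(c)$ for all $c\in\mathcal I=[\lambda_{\min}(H),\lambda_{\max}(H)]$. Then there is an $\bar\eta>0$ with the following property. For all $\eta\in(0,\bar\eta)$, all $c(0)\in\mathcal I$ and almost all $u(0)\in\mathbb S$, the solution of (1) converges exponentially to a point of $\mathcal S$.*

*Proof.* The interval $\mathcal I$ is forward invariant and contains $c^\star$. Let $v(c)$ be a smooth unit eigenvector for $\lambda_1(c)$, and let $\chi>0$ be the minimal gap to the second eigenvalue on $\mathcal I$. In this proof, constants depend only on $G$, and $\eta$ is small. With $a=\langle u,v(c)\rangle$ and $s=\sqrt{1-a^2}$, we have
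$$\dot a=\Delta a+\eta e\langle u,v'(c)\rangle,\qquad\Delta\ge\chi s^2,\qquad|\langle u,v'(c)\rangle|\le Cs .$$

Suppose first that $|a|\ge\sqrt\eta$ at some time, say $a>0$. On $[\sqrt\eta,1/\sqrt2]$ we have $\dot a\ge\chi\sqrt\eta/2-C\eta>0$. So eventually $a\ge1/\sqrt2$ and
$$\tfrac{\mathrm d}{\mathrm d\tau}s^2\le-\chi s^2+C\eta|e|s .$$
This gives $\limsup s\le C\eta\limsup|e|$.

Moreover, $\lambda_1'(c)=-2(\langle v,Hv\rangle-c)$, so $e=-\lambda_1'(c)/2+O(s)$. Strong convexity gives $\lambda_1'(c)\delta\ge2\delta^2$, and therefore
$$\tfrac{\mathrm d}{\mathrm d\tau}\delta^2\le-2\eta\delta^2+C\eta s|\delta|,\qquad |e|\le C(|\delta|+s).$$
Thus $\limsup|\delta|$ and $\limsup|e|$ are at most $C\limsup s$. For small $\eta$, all three upper limits vanish. The solution converges to $(c^\star,v(c^\star))\in\mathcal S$, and it does so exponentially by Thm. 1.

It remains to show that the initial inputs with $|a|<\sqrt\eta$ for all $\tau\ge0$ form a null set. Fix a unit vector $y\perp v(c(0))$ and consider the meridian
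$$u(0)=v(c(0))\sin\phi+y\cos\phi,\qquad|\phi|<\pi/2 .$$
By Fubini's theorem, it suffices to show that each meridian contains at most one such input. Put
$$\xi=\partial_\phi u,\qquad\zeta=\eta^{-1/2}\partial_\phi c,\qquad\beta=\langle\xi,v(c)\rangle,\qquad Q^2=\|\xi\|^2+\zeta^2-\beta^2 .$$
As long as $|a|\le\sqrt\eta$ and $Q\le\beta$, we have $\Delta\ge\chi/2$, and (3) gives
$$\dot\beta=(\Delta+O(\sqrt\eta))\beta,$$
$$\tfrac12\tfrac{\mathrm d}{\mathrm d\tau}(\beta^2+Q^2)=\langle\xi,(A(c)-\rho)\xi\rangle-\eta\zeta^2\le\Delta\beta^2+(\Delta-\chi/2)Q^2 .$$
At $Q=\beta$, these imply $\frac12\frac{\mathrm d}{\mathrm d\tau}(\beta^2-Q^2)\ge(\chi/2-C\sqrt\eta)\beta^2>0$. Initially $Q=|\sin\phi|<\cos\phi=\beta$. So $Q<\beta$ persists while $|a|\le\sqrt\eta$, and during this time
$$\partial_\phi a=\beta+\sqrt\eta\,\zeta\langle u,v'(c)\rangle\ge\tfrac12\beta\ge\tfrac12\cos\phi\,\exp(\chi\tau/4). \tag{15}$$

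Suppose that the solutions for $\phi_1<\phi_2$ both satisfy $|a|<\sqrt\eta$ forever. By (15), $a$ is increasing in $\phi\in[\phi_1,\phi_2]$ up to the first time at which an intermediate solution reaches $|a|=\sqrt\eta$. There is hence no such time. Integrating (15) over $[\phi_1,\phi_2]$ then makes the difference of the two values of $a$ unbounded, a contradiction. ∎

### C. Conic Relations - Discrete Time Solution

In an experiment, the flow is replaced by an iteration. We use the Uzawa iteration of [1], with the center computed from the current input:
$$c_k=h(u_k),\qquad w_k=w(c_k,u_k),\qquad u_{k+1}=\frac{u_k+\alpha w_k}{\|u_k+\alpha w_k\|}. \tag{16}$$
By Prop. 1, a step with $p=2$ takes four experiments on a SISO system. We write $\rho_k=\rho(c_k,u_k)=r^2-\Phi(u_k)$.

**Theorem 4.** *Let $p\ge2$ and $0<\alpha<1/(2r^2)$. For every $u_0\in\mathbb S$, the sequence $\rho_k$ is nondecreasing and $(c_k,u_k)$ converges. For almost every $u_0$ the limit lies in $\mathcal S$, and*
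$$0\le r^2-\rho_k=O(k^{-2}),\qquad|c_k-c^\star|=O(k^{-1}).$$
*If this limit is regular, both errors decay geometrically.*

*Proof.* Assume $w_k\ne0$. With $v=w_k/\|w_k\|$ and $\tan\phi=\alpha\|w_k\|$, we have $u_{k+1}=u_k\cos\phi+v\sin\phi$. Let
$$m=\langle v,(G-c_k)v\rangle,\qquad a=\langle u_k,Gv\rangle,\qquad b=\langle v,Gu_k\rangle .$$
Since $u_k\perp v$, we may replace $G$ by $G-c^\star$ in $a$ and $b$, so $|a|,|b|\le r$. Bessel's inequality gives $\|(G-c_k)v\|^2\ge m^2+a^2$. Together with $\langle v,A(c_k)u_k\rangle=\|w_k\|$, this yields
$$\rho(c_k,u_{k+1})\ge\rho_k\cos^2\phi+2\|w_k\|\sin\phi\cos\phi+(m^2+a^2)\sin^2\phi .$$
By the Cauchy–Schwarz inequality,
$$(c_{k+1}-c_k)^2=\big(m\sin\phi+(a+b)\cos\phi\big)^2\sin^2\phi\le\big(m^2+(a+b)^2\big)\sin^2\phi .$$
By (4), $\rho_{k+1}=\rho(c_k,u_{k+1})-(c_{k+1}-c_k)^2$. Hence
$$\rho_{k+1}-\rho_k\ge\Big(\frac2\alpha-\rho_k-2ab-b^2\Big)\sin^2\phi\ge\Big(\frac2\alpha-4r^2\Big)\sin^2\phi\ge\kappa\|w_k\|^2, \tag{17}$$
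where the last step uses that $\|w_k\|$ is bounded.

Let $\Phi_k=\Phi(u_k)$, which decreases to some $\Phi_\infty$. We have $\nabla\Phi(u_k)=-2w_k$ and $\|u_{k+1}-u_k\|\le\alpha\|w_k\|$. Near an accumulation point, the Łojasiewicz inequality for $\Phi$, the concavity of $t^\theta$ and (17) give
$$(\Phi_k-\Phi_\infty)^\theta-(\Phi_{k+1}-\Phi_\infty)^\theta\ge\kappa\|u_{k+1}-u_k\| .$$
As in the proof of Thm. 2, the sequence has finite length and converges. Its limit satisfies $w=e=0$.

Let $T$ be the map $u_k\mapsto u_{k+1}$. If the limit is not in $\mathcal S$, the vector $\xi$ from (14) is an eigenvector of the Jacobian of $T$ with eigenvalue $1+\alpha(\lambda_1(c)-\rho)>1$.

To apply Lemma 4, note that $T$ is real analytic. It is homotopic to the identity, by letting $\alpha$ decrease to zero, and is therefore surjective. By Sard's theorem its Jacobian determinant does not vanish identically, so it vanishes only on a null set. Preimages of null sets are thus null, and almost every sequence converges to $\mathcal S$.

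Finally, (17) and Lemma 3 with $e=0$ give $\Phi_{k+1}\le\Phi_k-\kappa\Phi_k^{2-2\theta}$ for large $k$. This implies $\Phi_k=O(k^{-2})$ for $\theta=1/4$ and geometric decay for $\theta=1/2$. The bound $(c_k-c^\star)^2\le\Phi_k$ completes the proof. ∎

## III. Generalizations and Extensions

### A. Continuous Time LTI Systems

For continuous time systems, [1] notes that the gradients can be sampled but gives no convergence result for conic relations. We show that in this setting the flow with a single input converges globally.

Let $G$ be a SISO convolution operator on real $\mathcal L^2(\mathbb R)$ with bounded frequency response $\hat g$. Let $K\subset\mathbb C$ be the essential range of $\hat g$, so that $\lambda_1(c)=\|G-c\|^2=\max_{z\in K}|z-c|^2$. The flow (1) evolves on $\mathbb R$ times the unit sphere of $\mathcal L^2(\mathbb R)$, and its inputs are in general two-sided signals. The relations (2), (4)–(8) and Lemma 2 do not use finite dimension and remain valid. An optimal input need not exist, so we study the center and the radius.

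**Theorem 5.** *Let $\eta>0$ and $c(0)\in\mathbb R$. Let $u(0)=u_0$ have unit norm and a Fourier transform $\hat u_0$ that is nonzero almost everywhere. This holds for every unit input that vanishes for $t<0$. Then $c\to c^\star$ and $\rho\to r^2$. If $\hat g$ and $\hat u_0$ are rational, then*
$$(c-c^\star)^2+|\rho-r^2|=O(\tau^{-1}\log\tau).$$

*Proof.* The statement on causal inputs holds because a nonzero function in the Hardy space $H^2$ has nonzero boundary values almost everywhere [17].

The argument of Lemma 1, applied to the compact set $K$, gives $z_1,z_2\in K$ with $|z_i-c^\star|=r$ and $\operatorname{Re}z_1\le c^\star\le\operatorname{Re}z_2$. Choose weights $\pi_1,\pi_2\ge0$ with sum one and $\sum_i\pi_i\operatorname{Re}z_i=c^\star$. Then, for every $c$,
$$\textstyle\sum_i\pi_i|z_i-c|^2=r^2+\delta^2. \tag{18}$$
For $\epsilon>0$, the number
$$m(\epsilon)=\min_{i=1,2}\ \frac1{2\pi}\int_{|\hat g-z_i|\le\epsilon}|\hat u_0|^2\,\mathrm d\omega$$
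lies in $(0,1]$. In the frequency domain, the input equation is solved by
$$\hat u(T,\omega)=\hat u_0(\omega)\exp\int_0^T\big(|\hat g(\omega)-c|^2-\rho\big)\,\mathrm d\tau .$$
The spectrum thus follows replicator dynamics, and we use the potential argument familiar from that setting [18].

By (2), $|z-c(\tau)|\le R:=2r+|\delta(0)|$ for all $z\in K$ and $\tau\ge0$. We restrict the integral in $\|u(T)\|^2=1$ to the frequencies with $|\hat g-z_i|\le\epsilon$ and take logarithms. This gives
$$\int_0^T\big(|z_i-c|^2-\rho\big)\,\mathrm d\tau\le B:=\tfrac12\log\frac1{m(\epsilon)}+2R\epsilon T,\qquad i=1,2 .$$
By (4) and $\dot\delta=\eta e$,
$$r^2+\delta^2-\rho=\nu+2\delta^2+\eta^{-1}\tfrac{\mathrm d}{\mathrm d\tau}\delta^2 .$$
Averaging over $i$ with (18), we obtain
$$\int_0^T(\nu+2\delta^2)\,\mathrm d\tau\le B+\delta(0)^2/\eta .$$

This integral controls every term of $V$. By (5), $\|w\|^2\le3r^2(\nu+2\delta^2)$. By (8),
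$$\eta\int_0^Te^2\,\mathrm d\tau\le\int_0^T\|w\|^2\,\mathrm d\tau+\tfrac12\rho(0).$$
Finally, $\Phi\le\nu+2\delta^2+2e^2$. Hence $\int_0^TV\,\mathrm d\tau\le C(1+B)$, with $C$ independent of $T$ and $\epsilon$.

At some time in $[0,T]$, therefore, $V\le C(1+B)/T$. By Lemma 2, $V$ does not increase once it is at most $V_0$. We conclude that
$$V(T)\le C\Big(\epsilon+\frac{1+\log(1/m(\epsilon))}{T}\Big) \tag{19}$$
whenever the right-hand side is at most $V_0$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $V\to0$, and (6) proves convergence.

In the rational case, $z_i=\hat g(\omega_i)$ for some $\omega_i\in\mathbb R\cup\{\infty\}$. The set $\{|\hat g-z_i|\le\epsilon\}$ contains an interval of length $\kappa\epsilon$ around $\omega_i$, or all $|\omega|\ge1/(\kappa\epsilon)$. Since $\hat u_0$ vanishes only to finite order, $m(\epsilon)\ge\kappa\epsilon^\ell$ for some $\ell$ and all small $\epsilon$. Taking $\epsilon=1/T$ in (19) proves the rate. ∎

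### B. Multiple Input Multiple Output Systems

A discrete time system with $m$ inputs and $m$ outputs is described on a finite horizon by a square block matrix $G$. Thms. 1–4 therefore apply as stated. Only the number of experiments changes. One product with $G^\top$ takes $m^2$ experiments [1, Sec. III-B], so the procedure of Prop. 1 takes $p(m^2+1)$ experiments.

## IV. Example

All examples are solved analytically. We denote the standard basis vectors by $\mathbf e_i$.

### A. An invalid cone for a finite impulse response filter

**Proposition 2.** *Let $p=1$, $\eta>0$ and $0<b\le\frac12\min\{1,\eta\}$. Consider the system*
$$y(t)=u(t-1)+b\,u(t-3)$$
*on the horizon $n=4$. Then $\lambda_1(c^\star)$ is simple and $r=(b+\sqrt{b^2+4})/2>1$. Nevertheless, $(0,\mathbf e_2)$ is an exponentially stable equilibrium of (1) with $\rho=1$. The input $\mathbf e_2$ is also an exponentially stable fixed point of (16) for all $0<\alpha<1/(2r^2)$.*

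*Proof.* Conjugation with $\operatorname{diag}(1,-1,1,-1)$ maps $G$ to $-G$. So $\lambda_1$ is even and $c^\star=0$. The matrix $G^\top G$ has eigenvalue $1$ on $\mathbf e_2$ and eigenvalue $0$ on $\mathbf e_4$. On the span of $\mathbf e_1$ and $\mathbf e_3$ it equals
$$\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix},$$
with eigenvalues $r^2$ and $r^{-2}$ for the stated $r$. Since $2H\mathbf e_2=\mathbf e_1+\mathbf e_3$, we have $h(\mathbf e_2)=0$, and $(0,\mathbf e_2)$ is an equilibrium with $\rho=1$.

There, (3) reads $\dot\xi_4=-\xi_4$ and
$$\dot\psi=\eta(\xi_1+\xi_3-\psi),\qquad\dot\xi_1=b^2\xi_1+b\xi_3-\psi,\qquad\dot\xi_3=b\xi_1-\psi .$$
These three equations have the characteristic polynomial $s^3+a_2s^2+a_1s+a_0$ with
$$a_2=\eta-b^2,\qquad a_1=2\eta-\eta b^2-b^2,\qquad a_0=2\eta b(1-b).$$
From $b^2\le\frac14\min\{1,\eta\}$ we get $a_2\ge3\eta/4$ and $a_1\ge3\eta/2$, while $0<a_0<\eta^2$. Hence $a_2a_1>a_0$, and the polynomial is Hurwitz.

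For (16), we substitute $\psi=\xi_1+\xi_3$. The Jacobian is $I+\alpha M$ with
$$M=\begin{pmatrix}b^2-1&b-1\\b-1&-1\end{pmatrix}\oplus(-1).$$
The first block is symmetric, with trace $b^2-2$ and determinant $2b(1-b)>0$. All eigenvalues of $M$ thus lie in $(-2,0)$, and $\alpha<1/2$ gives stability. ∎

For $b=1/2$ and any $\eta\ge1$, an open set of initial conditions reports the radius $1$, while $r\approx1.28$. This includes the flow of [1] and all gains $\eta>4r^2$. So Thms. 2 and 4 are false for $p=1$. Since the equilibrium is hyperbolic, the failure persists under small perturbations of the system.

With two channels, the error can be an arbitrarily large factor. The static system
$$G=\begin{pmatrix}0&1\\b&0\end{pmatrix},\qquad0<b<1,$$
has $c^\star=0$ and $r=1$. For $p=1$, the equilibrium $(0,\mathbf e_1)$ reports the radius $b$. By (3), its linearization has trace $1-b^2-\eta$ and determinant $2\eta b(1+b)$, so it is exponentially stable for all $\eta\ge1$.

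### B. Sharpness of the rates

Consider, for any $p$ and $\eta$, the static system
$$G=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus(1).$$
Here $H=\operatorname{diag}(0,0,1)$ and $A(c)=1+c^2-2cH$, so $c^\star=0$ and $r=1$. The flow gives
$$\dot c=\eta(h-c),\qquad\dot h=-4ch(1-h).$$
Start close to $\mathcal S$ with $h(0)>0$. Then $h$ stays positive, and $c,h\to0$ by Thm. 1.

The ratio $q=c/h$ satisfies $\dot q=\eta-\big(\eta-4c(1-h)\big)q$, so $q\to1$. Hence $\frac{\mathrm d}{\mathrm d\tau}h^{-1}=4q(1-h)\to4$, and $c\sim h\sim1/(4\tau)$. It follows that
$$r^2-\rho=2ch-c^2\sim\frac1{16\tau^2},\qquad\|u-u^\star\|\ge\sqrt h\sim\frac1{2\sqrt\tau}.$$
None of the exponents in (12) can be improved.

### C. Sharpness of the step size

For $G=\operatorname{diag}(r,-r)$ we have $c^\star=0$, $N=0$ and $w(h,u)=-2h(G-h)u$. At every point of $\mathcal S$, the tangent vector $Gu$ is an eigenvector of the Jacobian of (16) with eigenvalue $1-4\alpha r^2$. For $\alpha>1/(2r^2)$, this eigenvalue is less than $-1$. The preimage argument in the proof of Thm. 4 holds for every $\alpha$, so by Lemma 4 only a null set of initial inputs converges to a point of $\mathcal S$. The constant $1/2$ in Thm. 4 therefore cannot be increased.

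## V. Conclusion

We analyzed the saddle point flow for the minimal cone of an unknown LTI system with noise-free experiments. On a finite horizon, local convergence needs no assumption on multiplicities. Almost global convergence can fail with one input signal, but it holds for every square system with two input signals and $\eta>4r^2$. The corresponding iteration converges almost globally for $\alpha<1/(2r^2)$. A single input suffices for small gains under a gap condition, and for every gain and nonzero causal initial input in the SISO continuous time case.

Our rates are asymptotic, and we do not bound the time that a solution may spend near unstable equilibria. We also leave open whether the gain condition in Thm. 2 can be dropped, and how measurement noise affects the global behavior.
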